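# Suppressor-Free Models beyond Gaussian Random Fields: Submodularity in Batch Active Learning with Cubic Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian model satisfies the absence-of-suppressors (AofS) condition if observing a label never strengthens a correlation. The condition makes the V-optimality criterion submodular, so greedy selection has a $(1-1/e)$ guarantee. Ma, Garnett and Schneider proved it for Gaussian random fields (GRFs). We ask whether the condition is confined to GRFs, and show that it is not. The cubic spline prior is AofS for every placement of the nodes. So are splines in tension, sufficiently overdamped oscillators, and the analytic kernels $\operatorname{sech}^\alpha$, the last exactly when $\alpha\le1$. We also show that, unless P = NP, the class has no efficient test. Recognizing AofS, or submodularity of V-optimality, is coNP-complete even when the precision matrix has a single edge of the wrong sign.

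## 1 Introduction

When a function is expensive to evaluate, one often fixes a batch of evaluation sites in advance and interpolates the answers with a Gaussian process (GP). The V-optimality criterion chooses the batch that leaves the least total posterior variance. Greedy selection is the usual method, and its classical guarantee [1] requires the variance reduction to be submodular. Das and Kempe [2] traced failures of submodularity to suppressor variables.

The main positive results concern GRFs, whose precision matrix is a regularized graph Laplacian. Ma, Garnett and Schneider [3] proved that GRFs are both submodular and AofS. They remarked that AofS is hard to check for other GPs. Submodularity was also obtained in [4, 5], and [6, 7] treat rescalings and sign changes of the variables. We call the resulting models *signed GRFs*.

Recent converses suggest that there is little else. Jain, Seth and Tomar [8] showed that only signed GRFs are submodular under repeated noisy measurements. For exact labels, they showed that only the sign patterns of signed GRFs guarantee submodularity for every choice of magnitudes. Both criteria can be checked in linear time. Neither covers the setting of [3], which has one fixed model and exact labels. For that setting [8] gives an exchangeable example with submodular total variance reduction, but the example is not AofS.

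Our tools come from complete Nevanlinna–Pick kernels [9, 10]. Lemma 1 below is standard in that theory. Lemma 2 applies a theorem of Schoenberg, and its one-block case may be known to specialists. The function theory behind Theorem 2 is due to Shimorin [11], together with the description of invariant subspaces by Richter and Aleman [12, 13]. There we contribute a short proof and the consequence for subset selection.

In this paper, we prove that the cubic spline prior and a family of related priors are AofS (Theorem 1). To our knowledge, submodularity of V-optimality was not known for any of them. We then prove that recognizing AofS is coNP-complete (Theorem 3), which makes the remark in [3] precise.

## 2 Gaussian Models and Subset Selection Problems

### 2.1 The spline model

Let $K$ be the strictly positive definite covariance kernel of a centered GP. After exact labels are observed on a finite set $\mathcal L$, the covariance is
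$$K_{\mathcal L}(x,y)=K(x,y)-K(x,\mathcal L)K(\mathcal L,\mathcal L)^{-1}K(\mathcal L,y).$$
If $K$ is the reproducing kernel of a space $H$, then $K_{\mathcal L}$ is the kernel of the subspace vanishing on $\mathcal L$. We write $\rho_{\mathcal L}(x,y)$ for the conditional correlation.

For constants $p,q\ge0$, define
$$E_{p,q}(h)=\int \big(h''^2+p\,h'^2+q\,h^2\big)\,dt .$$
Let $\mathcal L_0$ be either a finite subset of $\mathbb R$ or the half-line $(-\infty,0]$. It must contain at least one point if $q=0$, and at least two if $p=q=0$. The functions of finite energy that vanish on $\mathcal L_0$ form a Hilbert space with squared norm $E_{p,q}$. The *spline model* is the GP on $\mathbb R\setminus\mathcal L_0$ whose covariance is the kernel of this space. It includes the following priors.

- With $p=q=0$ and $\mathcal L_0$ finite, prediction is natural cubic spline interpolation [14].
- With $p=q=0$ and $\mathcal L_0=(-\infty,0]$, the model is integrated Brownian motion. Its kernel is $W(x,y)=x^2(3y-x)/6$ for $0<x\le y$.
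- With $p>0=q$, prediction uses splines in tension.
- With $p=a^2+b^2$, $q=a^2b^2$, $0<a<b$ and $\mathcal L_0=\emptyset$, the model is the stationary overdamped oscillator. Its correlation function is $(be^{-a|t|}-ae^{-b|t|})/(b-a)$.

### 2.2 The subset selection problem

For a finite test set $\mathcal T$, the V-optimality risk and its reduction are
$$R(\mathcal L)=\sum_{x\in\mathcal T}K_{\mathcal L}(x,x),\qquad R_\Delta(\mathcal L)=R(\emptyset)-R(\mathcal L).$$
The problem is to maximize $R_\Delta$ over subsets of a finite pool that have a given size. The greedy algorithm repeatedly adds the node with the largest gain.

### 2.3 The absence-of-suppressors condition

Following [3], a model is *AofS* if
$$|\rho_{\mathcal L\cup\{z\}}(x,y)|\le|\rho_{\mathcal L}(x,y)| \tag{1}$$
for every finite $\mathcal L$ and all distinct $x,y,z\notin\mathcal L$. The condition is preserved by rescaling the variables. It is also preserved by pointwise convergence to a strictly positive definite kernel.

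Put $r_1=\rho_{\mathcal L}(x,y)$, $r_2=\rho_{\mathcal L}(x,z)$ and $r_3=\rho_{\mathcal L}(y,z)$. By the partial correlation formula, (1) is equivalent to
$$2r_1r_2r_3+r_1^2r_2^2r_3^2-r_1^2r_2^2-r_1^2r_3^2-r_2^2r_3^2\ge0. \tag{2}$$
Let $\Delta_x$ be the reduction in the variance at $x$ from labeling $z$, minus the same reduction once $y$ is labeled. Regressing on $y$ and $z$ gives
$$\Delta_x=K_{\mathcal L}(x,x)\,\frac{2r_1r_2r_3-r_3^2(r_1^2+r_2^2)}{1-r_3^2}. \tag{3}$$
Submodularity for $\mathcal T=\{x\}$ requires $\Delta_x\ge0$.

## 3 Suppressor-Free Splines and Bounds for the Greedy Method

### 3.1 Major results

- *Splines.* The spline model is AofS whenever $q\le 9p^2/100$. This covers cubic splines, integrated Brownian motion, splines in tension, and oscillators with $b\ge3a$ (Theorem 1).
- *Analytic kernels.* An infinite-dimensional family of analytic kernels is AofS. It includes $\operatorname{sech}^\alpha(s-t)$ for $0<\alpha\le1$ (Theorem 2).
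- *Greedy bound.* In all these models, $R_\Delta$ is submodular for every pool and test set. Greedy selection therefore attains a $(1-1/e)$ fraction of the optimal reduction (Corollary 1).
- *Limits.* Submodularity fails for $\operatorname{sech}^\alpha$ with $\alpha>1$, for oscillators with $b<2a$, and for every Matérn kernel of smoothness above $1/2$ (Proposition 1).

### 3.2 Proofs

We prove a stronger property than (1), because the stronger property survives gluing two intervals at a label. Kernels in this subsection may be complex Hermitian. Products and quotients of kernels are entrywise.

**Definition 1.** A positive semidefinite kernel $K$ without zeros is *Pick* if $1/K$ has exactly one positive eigenvalue on every nonempty finite set.

This is the McCullough–Quiggin condition [9]. It is unchanged when $K(x,y)$ is multiplied by $g(x)\overline{g(y)}$ for a function $g$ without zeros. It also passes to pointwise limits without zeros.

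A Hermitian kernel $N$ is *conditionally negative definite* (CND) if $\sum_{i,j}c_i\bar c_jN(x_i,x_j)\le0$ whenever $\sum_i c_i=0$. Schoenberg's theorem states that $e^{-tN}$ is then positive semidefinite for all $t>0$ [15, Theorem 3.2.2].

**Definition 2.** Let $K$ be positive semidefinite without zeros. A function $\psi\not\equiv0$ is *admissible* for $K$ if $N(x,y)=\psi(x)\overline{\psi(y)}/K(x,y)$ is CND.

Taking $c=(1,-1)$ gives $2\operatorname{Re}N(x,y)\ge N(x,x)+N(y,y)$. Hence an admissible $\psi$ has no zeros, and $\operatorname{Re}N>0$. A kernel with an admissible function is Pick, because $1/K$ is congruent to $N$, which is negative semidefinite on a hyperplane.

**Lemma 1.** *If $K$ is Pick, then $\Gamma=K_{\{z\}}/K$ is positive semidefinite for every $z$. Consequently:*

*(a) conditioning on $z$ does not increase any absolute correlation;*

*(b) every column $K(\cdot,z)$ is admissible, and so is every pointwise limit of multiples of columns that is not identically zero.*

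*Proof.* The matrix $1/K$ has one positive eigenvalue, and its $(z,z)$ entry is positive. Its Schur complement
$$\frac1{K(x,y)}-\frac{K(z,z)}{K(x,z)K(z,y)}$$
is therefore negative semidefinite. Multiplying it by $K(x,z)K(z,y)/K(z,z)$ gives $-\Gamma$.

Conditioning on $z$ multiplies the correlation of $x$ and $y$ by $\Gamma(x,y)/\sqrt{\Gamma(x,x)\Gamma(y,y)}$. This factor has modulus at most one, which proves (a). For $\psi=K(\cdot,z)$ we have $N=K(z,z)(1-\Gamma)$, which is CND. Nonnegative multiples and limits of CND kernels are CND, which proves (b). ∎

By (a), a model is AofS if $K_{\mathcal L}$ is Pick off $\mathcal L$ for every finite $\mathcal L$.

**Lemma 2 (Gluing).** *Let $K=K_1\oplus K_2$ be block diagonal, where the second block may be absent. Suppose that $\psi$ restricts to an admissible function on each block. For every $c>0$, the kernel $K'(x,y)=K(x,y)+c\,\psi(x)\overline{\psi(y)}$ is Pick, and $|K'|\ge|K|$.*

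*Proof.* Within a block, $K'=K(1+cN)$ and $|1+cN|>1$. Across the blocks, $K'=c\psi\bar\psi\neq0$. So $K'$ has no zeros and $|K'|\ge|K|$. Moreover,
$$\frac{\psi\bar\psi}{K'}=\frac{1-B}{c},\qquad B=\begin{cases}\dfrac1{1+cN}=\displaystyle\int_0^\infty e^{-t}e^{-tcN}\,dt&\text{within a block},\\[2mm]0&\text{across the blocks}.\end{cases}$$
By Schoenberg's theorem, $B$ is positive semidefinite. Thus $(1-B)/c$ is CND, and $\psi$ is admissible for $K'$. ∎

**Lemma 3 (Lowering the precision).** *Let $H$ have a continuous kernel $K$ on a metric space. Suppose that all functions in $H$ vanish on a finite set $S$, and that $K$ is Pick off $S$. Let $\nu$ be a finite positive measure with compact support such that $\int|h|^2d\nu\le\theta\|h\|^2$ on $H$, where $\theta<1$. Then the kernel $K'$ of the squared norm $\|h\|^2-\int|h|^2d\nu$ is Pick off $S$.*

*Proof.* Suppose first that $\nu=w\delta_z$. If $z\in S$, nothing changes. Otherwise the Sherman–Morrison formula gives
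$$K'(x,y)=K(x,y)+\frac{w}{1-wK(z,z)}K(x,z)K(z,y).$$
By Lemmas 1 and 2, $K'$ is Pick and $|K'|\ge|K|$. Induction gives both conclusions for finitely many atoms.

In general, put $k_z=K(\cdot,z)$ and $T=\int k_z\otimes k_z\,d\nu(z)$. Then $\|T\|\le\theta$ and $K'(x,y)=\langle(I-T)^{-1}k_y,k_x\rangle$. The integrand is norm continuous, so $T$ is a norm limit of finite Riemann sums. These sums eventually have norm below one, and their kernels converge pointwise to $K'$. The bound $|K'|\ge|K|$ passes to the limit. Hence $K'$ has no zeros off $S$ and is Pick there. ∎

We now turn to splines. A function on an interval is *clamped* if it and its derivative vanish at both ends.

**Lemma 4 (One interval).** *The kernel of the clamped functions on a bounded interval, with squared norm $\int h''^2$, is Pick on the interior.*

*Proof.* We may take the interval to be $[0,1]$. The kernel is the Green function of the clamped beam,
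$$C(x,y)=\tfrac16x^2(1-y)^2(3y-x-2xy),\qquad x\le y.$$
With $u=x/(1-x)$ and $v=y/(1-y)$, this equals $(1-x)^3(1-y)^3W(u,v)$. It suffices to show that $\psi(u)=u$ is admissible for $W$. For $u\le v$,
$$\frac{uv}{W(u,v)}=\frac2u+\frac2v-2P(u,v),\qquad P(u,v)=\frac1v-\frac1{3v-u}.$$
The terms $2/u+2/v$ contribute nothing against coefficients that sum to zero. So we need only show that the symmetric extension of $P$ is positive semidefinite.

With $t=\log(v/u)$, a geometric series gives
$$\sqrt{uv}\,P(u,v)=e^{-|t|/2}-\sum_{n\ge0}3^{-n-1}e^{-(2n+1)|t|/2}.$$
The Fourier transform of the right side is
$$\frac1{\omega^2+\frac14}-\sum_{n\ge0}\frac{(2n+1)3^{-n-1}}{\omega^2+\frac14(2n+1)^2}\ \ge\ \frac{1-\sum_{n\ge0}(2n+1)3^{-n-1}}{\omega^2+\frac14}=0 .$$
Hence $P$ is positive semidefinite. ∎

**Lemma 5 (Any set of labels).** *Let $s_0<\dots<s_n$. Let $H_n$ consist of the clamped functions on $[s_0,s_n]$ that vanish at every $s_i$, with squared norm $\int h''^2$. Its kernel $G_n$ is Pick off $\{s_0,\dots,s_n\}$.*

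*Proof.* We use induction on $n$. The case $n=1$ is Lemma 4.

For $n\ge2$, put $s=s_{n-1}$ and let $C$ be the clamped kernel on $[s,s_n]$. The subspace $\{h\in H_n:h'(s)=0\}$ has codimension one, and its kernel is $G_{n-1}\oplus C$. Let $\psi$ span its orthogonal complement, with $\psi'(s)=1$. Then
$$G_n(x,y)=(G_{n-1}\oplus C)(x,y)+\psi(x)\psi(y)/\|\psi\|^2. \tag{4}$$
We show that $\psi$ is admissible on each side of $s$.

Fix an unlabeled $x<s$ and let $g=G_{n-1}(\cdot,x)$. On $(s_0,s)$, the distribution $g''''$ is $\delta_x$ plus point masses at the labels. The function $\psi$ vanishes at every $s_i$, and $\psi'(s_0)=0$. Orthogonality and two integrations by parts therefore give
$$0=\int_{s_0}^{s}g''\psi''=g''(s^-)+\psi(x).$$
(In beam theory this identity is the Müller-Breslau principle.) Since $g(s)=g'(s)=0$,
$$\psi(x)=-\lim_{z\uparrow s}\frac{2\,G_{n-1}(x,z)}{(z-s)^2}.$$
For $x>s$, the same computation gives $\psi(x)=\lim_{z\downarrow s}2C(x,z)/(z-s)^2$.

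Thus on each side $\psi$ is a limit of multiples of columns of a Pick kernel. It is not identically zero on either side, because $\psi'(s)=1$. By Lemma 1(b) it is admissible on both blocks, and Lemma 2 applies to (4). ∎

**Theorem 1 (Splines are AofS).** *If $p\ge0$ and $0\le q\le9p^2/100$, the spline model is AofS.*

*Proof.* We first consider the clamped functions on a bounded interval that vanish on a finite set. We claim that their kernel under $E_{p,q}$ is Pick off that set and the endpoints. For $p=0$ this is Lemma 5.

For $p>0$, write $p=10\kappa^2$. Substitute $s=e^{2\kappa t}$ and $g(s)=s^{3/2}h(t)$. This substitution preserves clamping and zeros, and
$$8\kappa^3\int g''(s)^2\,ds=\int(h''+4\kappa h'+3\kappa^2h)^2\,dt=E_{10\kappa^2,\,9\kappa^4}(h).$$
The last equality is integration by parts. So for $q=9\kappa^4=9p^2/100$, the kernel is a rescaled and reparametrized kernel from Lemma 5.

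For smaller $q$, apply Lemma 3 with $d\nu=(9\kappa^4-q)\,dt$. Its hypothesis holds because $\int h^2$ is at most a constant times $\int h''^2$ for clamped functions. This proves the claim. By Lemma 1(a), every clamped model on a bounded interval is AofS.

Finally, compactly supported functions are dense in the space of §2.1. For $q>0$, multiply by a cutoff. For $q=0$, first make the tails affine by truncating $h''$ if $p=0$, or constant by smoothly truncating $h'$ if $p>0$. Cutting off these tails over a length $M$ then costs energy $O(1/M)$.

The kernels of the subspaces supported in $[-M,M]$ therefore converge pointwise to the kernel of the spline model. Each is a clamped model, conditioned on $\mathcal L_0$ when that set is finite. The limit is strictly positive definite, since the space contains all smooth bumps supported off $\mathcal L_0$. Hence (1) passes to the limit. ∎

For the oscillator, $q\le9p^2/100$ reads $(3b-a)(b-3a)\ge0$, that is, $b\ge3a$.

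**Theorem 2 (Analytic kernels).** *Let $\mu$ be a finite positive measure on $[0,1)$, and put $\omega_n=1+\int\frac{1-r^n}{1-r}\,d\mu(r)$. Then $\sum_{n\ge0}(xy)^n/\omega_n$ is AofS on $(-1,1)$. In particular, $\operatorname{sech}^\alpha(s-t)$ is AofS on $\mathbb R$ for $0<\alpha\le1$.*

*Proof.* Consider the Hardy space of the unit disk, with $\|h\|^2=\sum|h_n|^2$. The subspace vanishing on a finite set $\mathcal L$ has kernel $\beta(z)\overline{\beta(w)}/(1-z\bar w)$, where $\beta$ is the Blaschke product of $\mathcal L$. This kernel is Pick off $\mathcal L$, because $1-z\bar w$ has one positive eigenvalue.

Suppose that $\mu$ is supported in $[0,r_0]$ with $r_0<1$. Let $\nu$ be the rotation-invariant measure on the disk whose image under $z\mapsto|z|^2$ is $d\mu(r)/(1-r)$. Let $m$ be its mass. Then
$$\sum_n\omega_n|h_n|^2=(1+m)\|h\|^2-\int|h|^2d\nu .$$
Lemma 3 applies to the subspace vanishing on $\mathcal L$, with $\theta=m/(1+m)$. So every conditional kernel is Pick, and the restriction to $(-1,1)$ is AofS.

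For general $\mu$, restrict it to $[0,r_0]$ and let $r_0\uparrow1$. The kernels converge because $1/\omega_n\le1$. The limit is strictly positive definite because all its coefficients are positive.

Now take $d\mu=(1-\alpha)(1-r)^{\alpha-1}dr$. The beta integral gives $\omega_n=n!/(\alpha)_n$, where $(\alpha)_n$ is the rising factorial. The kernel is then $(1-xy)^{-\alpha}$. With $x=\tanh s$ and $y=\tanh t$, this is a rescaling of $\operatorname{sech}^\alpha(s-t)$. ∎

The next step is the argument of [2], applied to a wider class of losses.

**Corollary 1 (Greedy bound).** *In the models of Theorems 1 and 2, $R_\Delta$ is normalized, monotone and submodular. The greedy set $\mathcal L_g$ and an optimal set $\mathcal L_*$ of the same size satisfy*
$$R_\Delta(\mathcal L_g)\ge(1-1/e)\,R_\Delta(\mathcal L_*).$$
*The same holds for the risk $\sum_{x\in\mathcal T}\varphi_x(K_{\mathcal L}(x,x))$, if each $\varphi_x$ is finite and nondecreasing and $\varphi_x(e^t)$ is convex in $t$.*

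*Proof.* At an unlabeled $x$, labeling $z$ gains $\varphi_x(v)-\varphi_x(v(1-r^2))$, where $v=K_{\mathcal L}(x,x)$ and $r=\rho_{\mathcal L}(x,z)$. This gain is nonnegative and is nondecreasing in both $v$ and $r^2$. Neither quantity increases as $\mathcal L$ grows. At a labeled $x$ the gain is zero. The bound now follows from [1]. ∎

One permitted loss is the posterior standard deviation. Another is $\varphi_x(v)=\pi^{-1}\arcsin\sqrt{v/K(x,x)}$, the Bayes error for predicting the sign of the process at $x$ from the real-valued labels.

**Proposition 1 (Limits).** *Let $k>0$ be a stationary correlation function on $\mathbb R$. Suppose that $k(t+h)/k(t)\to e^{-ah}$ as $t\to\infty$, for every $h>0$. If $R_\Delta$ is submodular for every pool and every one-point test set, then $k(h)\le\operatorname{sech}(ah)\le2e^{-ah}$.*

*Proof.* Use (3) with $\mathcal L=\emptyset$, $x=-t$, $y=0$ and $z=h$. The inequality $\Delta_x\ge0$ becomes
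$$k(h)\le\frac{2k(t)k(t+h)}{k(t)^2+k(t+h)^2}.$$
Let $t\to\infty$. ∎

As $h\to\infty$, the quantity $k(h)e^{ah}$ tends to $2^\alpha$ for $\operatorname{sech}^\alpha$, and to $b/(b-a)$ for the oscillator. It tends to infinity for Matérn kernels of smoothness above $1/2$. This proves the negative statements in §3.1.

## 4 Extension to Recognizing Suppressor-Free Models

Signed GRFs can be recognized from the signs of their precision matrix. A single edge of the wrong sign makes the corresponding question for AofS intractable.

**Theorem 3 (Recognition).** *Given a rational positive definite precision matrix, each of the following properties is coNP-complete to decide:*

*(a) the model is AofS;*

*(b) $R_\Delta$ is submodular for every test set;*

*(c) $R_\Delta$ is submodular when the test set consists of all nodes.*

*Here all nodes may be queried. Hardness holds even if exactly one entry above the diagonal is positive.*

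*Proof.* A violation is certified by a label set and at most three nodes, and can be checked in rational arithmetic. So all three problems are in coNP. The proof of Corollary 1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

We reduce from the following problem. Given a graph $G$ on $n\ge3$ nodes, nonadjacent nodes $u,v$, and $2\le D\le n$, is there an induced $u$–$v$ path with at least $D$ edges? This problem is NP-hard by reduction from Hamiltonian path with given endpoints. Attach a pendant edge at each endpoint and pass to the line graph. Induced paths between the two pendant edges correspond to simple paths between the endpoints.

We construct a model that satisfies (a) if there is no such path, and violates (c) if there is one.

*Construction.* Give every edge of $G$ length 2. Add an edge $uv$ of length $2D-1$, and call the result $G^+$. Put $B=n^{4n}$ and $\tau=B^{-3}$. Let $A_{ij}=(-\tau)^{\ell}$ if $ij$ is an edge of length $\ell$, and let $A_{ij}=0$ otherwise. The precision matrix $Q=I-A$ is strictly diagonally dominant and has polynomial bit size. Its only positive off-diagonal entries are $Q_{uv}=Q_{vu}$.

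For an unlabeled set $U$, the conditional covariance is $Q_U^{-1}=\sum_kA_U^k$. Its $(i,j)$ entry is $\sum_\ell w_\ell(-\tau)^\ell$, where $w_\ell\le n^\ell$ counts the $i$–$j$ walks of length $\ell$ in $G^+[U]$.

Suppose that $i$ and $j$ lie in one component. Let $d_{ij}<4n$ be their distance, and let $w_{ij}\in[1,B]$ be the number of shortest walks. Longer walks contribute a relative error of at most $2B\tau$. Hence both the covariance and the correlation of $i$ and $j$ equal
$$w_{ij}(-\tau)^{d_{ij}}\quad\text{up to a factor in }[0.99,\,1.01]. \tag{5}$$
For three nodes in one component, it follows that $r_1r_2r_3>0$ exactly when their perimeter $d_{xy}+d_{xz}+d_{yz}$ is even.

*If there is no long induced path.* We first check that every perimeter in every $G^+[U]$ is even.

- If $u$ or $v$ is not in $U$, all edge lengths are even.
- If $u$ and $v$ are connected in $G[U]$, a shortest path between them in $G[U]$ is induced. Its length is therefore at most $2D-2$, so no shortest walk uses the added edge.
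- Otherwise the added edge is a bridge, and every closed walk uses it an even number of times.

Now take distinct $x,y,z\in U$. If they do not lie in one component, two of their correlations vanish and (2) holds. Otherwise $r_1r_2r_3>0$, and the left side of (2) is at least
$$r_1r_2r_3\Big(2-\frac{r_1r_2}{r_3}-\frac{r_1r_3}{r_2}-\frac{r_2r_3}{r_1}\Big). \tag{6}$$
Each ratio corresponds to one triangle inequality. If $d_{yz}<d_{xy}+d_{xz}$, then (5) gives $r_1r_2/r_3\le1.04B^2\tau<0.01$. If equality holds, concatenating shortest walks gives $w_{yz}\ge w_{xy}w_{xz}$, so $r_1r_2/r_3\le1.04$. At most one of the three triangle inequalities is an equality. Thus (6) is positive, and the model is AofS.

*If there is a long induced path.* Let it have $k\ge D$ edges, and let $U$ be its node set. Then $G^+[U]$ is a cycle. Let $z$ be the node $\lfloor k/2\rfloor$ edges along the path from $u$. The nodes $u,z,v$ cut the cycle into arcs of lengths
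$$2\lfloor k/2\rfloor,\qquad2\lceil k/2\rceil,\qquad2D-1.$$
Each length is less than the sum of the other two, so these are the three distances. Their sum is odd and less than $4n$. With the complement of $U$ labeled and with queries $v,z$, equations (3) and (5) give $\Delta_u\le-\tau^{4n}$. For every other target $i$, the quantity $\Delta_i$ is at most the conditional variance of $i$, which is below 2.

To complete the construction, multiply the variable at $u$ by $n\tau^{-2n}$. This changes no correlation and no sign in the precision matrix, and the bit size stays polynomial. In the first case the model remains AofS. In the second case $\sum_i\Delta_i\le-n^2+2n<0$, so (c) fails. ∎

## 5 Example

Three nodes suffice to separate the spline model from GRFs. For integrated Brownian motion at times $1,2,3$,
$$6K=\begin{pmatrix}2&5&8\\5&16&28\\8&28&54\end{pmatrix},\qquad 6K_{\{2\}}=\begin{pmatrix}7/16&-3/4\\-3/4&5\end{pmatrix}.$$
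Labeling the middle node reverses the sign of the covariance of the outer nodes. This cannot happen in a signed GRF, where one fixed change of signs makes all conditional covariances nonnegative. The squared correlation nevertheless falls from $16/27$ to $9/35$, as Theorem 1 requires.

The example also separates the two criteria of [3]. Consider the survey risk $\mathbf 1^T(6K_{\mathcal L})\mathbf 1$ with node 2 labeled. Labeling node 1 gains $25/112$. Once node 3 is also labeled, it gains $13/40$, which is larger. So AofS makes V-optimality submodular but does not do the same for the survey criterion.

## 6 Conclusion

The AofS condition extends well beyond GRFs. It holds for cubic splines and related priors (Theorem 1) and for a family of analytic kernels (Theorem 2). Greedy V-optimal selection has the $(1-1/e)$ guarantee in all these models, whatever the positions of the nodes. For a fixed model with exact labels, recognizing either AofS or submodularity is coNP-complete (Theorem 3).

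By [8], the guarantee of submodularity cannot extend to repeated noisy labels outside signed GRFs. We have not settled the oscillators with $2a\le b<3a$, or the higher-order splines with energy $\int (h^{(m)})^2$ for $m\ge3$.

### References

[1] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.* 14, 1978.

[2] A. Das and D. Kempe. Algorithms for subset selection in linear regression. STOC 2008.

[3] Y. Ma, R. Garnett and J. Schneider. Submodularity in batch active learning and survey problems on Gaussian random fields. arXiv:1209.3694, 2012.

[4] S. Mahalanabis and D. Štefankovič. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

[5] S. Friedland and S. Gaubert. Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications. *Linear Algebra Appl.* 438, 2013.

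[6] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. arXiv:1905.01282, 2019.

[7] M. Colbrook. Nyström error beyond M-matrices: a minimal diagonally dominant obstruction. arXiv:2607.19282, 2026.

[8] S. Jain, A. Seth and Y. Tomar. Signed precision graphs and diminishing returns of Gaussian measurements. arXiv:2612.10331, 2026.

[9] J. Agler and J. McCarthy. Complete Nevanlinna–Pick kernels. *J. Funct. Anal.* 175, 2000.

[10] S. McCullough and T. Trent. Invariant subspaces and Nevanlinna–Pick kernels. *J. Funct. Anal.* 178, 2000.

[11] S. Shimorin. Complete Nevanlinna–Pick property of Dirichlet-type spaces. *J. Funct. Anal.* 191, 2002.

[12] S. Richter. A representation theorem for cyclic analytic two-isometries. *Trans. Amer. Math. Soc.* 328, 1991.

[13] A. Aleman. *The Multiplication Operator on Hilbert Spaces of Analytic Functions.* Habilitationsschrift, Hagen, 1993.

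[14] G. Wahba. *Spline Models for Observational Data.* SIAM, 1990.

[15] C. Berg, J. Christensen and P. Ressel. *Harmonic Analysis on Semigroups.* Springer, 1984.
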